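# Convergence of Bregman Alternating Projected Gradient for Gromov–Wasserstein without Assumptions on the Iterates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Bregman Alternating Projected Gradient (BAPG) method for the Gromov–Wasserstein (GW) problem, with the Kullback–Leibler (KL) divergence used in practice. Existing convergence theorems concern subsequences and assume properties of the iterates. We prove three results that need no such assumption.

First, if the penalty is nondecreasing with $\sum\rho_k^{-1}=\infty$ and $\sum\rho_k^{-2}<\infty$, the whole sequence converges to an exact critical point on every instance. We give rates for power schedules. Second, for a large fixed penalty $\rho$ and marginals outside finitely many hyperplanes, the whole sequence converges. Its limit has the support of a critical point and matches that point entrywise to relative error $O(1/\rho)$. Third, on an explicit $4\times4$ instance BAPG fails to converge for every large fixed penalty. The schedule $\rho_k=\rho_0(k+1)^\alpha$, $\alpha\ge0$, succeeds on all instances exactly when $1/2<\alpha\le1$.

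## 1 Introduction

The GW distance compares two probability distributions through the pairwise relations inside each space (Mémoli, 2011). It needs no common ambient space, which makes it useful for shape matching, graph alignment and graph partition (Solomon et al., 2016; Xu et al., 2019).

Most GW solvers call an inner routine to enforce the two marginal constraints. Examples are the entropic method of Solomon et al. (2016), the Bregman proximal gradient method (BPG) of Xu et al. (2019), and the inexact projected gradient method of Liang and Yang (2026). Li et al. (2022) removed the inner loop with BAPG, which alternates closed-form row and column updates. They showed that its limit points are fixed points, and that fixed points lie within $O(1/\rho)$ of the critical set. However, their convergence theorem needs the Bregman divergence to be symmetric along the iterates, and KL is not symmetric. Li et al. (2023) assume instead that the accumulated asymmetry is bounded. Both papers obtain convergence of the whole sequence only for a quadratic kernel.

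The strongest result we know for the KL method is due to Zhang and Uribe (2026), who increase the penalty under a backtracking safeguard. They prove that the infeasibility vanishes and that a weighted squared residual is $O(1/\log k)$ at the best iterate. Under a sign assumption on the residuals at vanishing entries, they obtain a critical accumulation point. The difficulty is that a small Bregman residual certifies stationarity only on a face of the feasible set (Chen, Li and So, 2024). For BPG with exact projections, Chen and So (2026) overcame this difficulty by proving convergence of the iterates with a scaled Kurdyka–Łojasiewicz inequality; see also Chen, Fan and So (2026). That analysis uses feasibility and descent, and BAPG guarantees neither.

We analyze the KL updates as they stand, from an arbitrary positive starting point. Theorem 5 gives convergence of the whole sequence to an exact critical point on every instance when the penalty increases at a suitable rate. It needs no safeguard, and it also covers the method of Zhang and Uribe. Theorem 8 treats the fixed penalty of Li et al. (2022), for all symmetric structure matrices and almost all marginals. Theorem 11 shows that the restriction on the marginals cannot be dropped, and Corollary 12 shows that the range of power schedules in Theorem 5 is sharp.

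## 2 The Algorithm

We first state the problem, then recall BAPG and explain the idea of the analysis.

### 2.1 Problem Setup

An *instance* consists of positive probability vectors $\mu\in\mathbb R^n$, $\nu\in\mathbb R^m$ with $n,m\ge2$, and real symmetric matrices $D_X$, $D_Y$. Put $Mx=D_XxD_Y$, $C_1=\{x\ge0:x\mathbf 1=\mu\}$ and $C_2=\{x\ge0:x^T\mathbf 1=\nu\}$. The GW problem is
$$\min_{x\in\Pi}\ f(x)=-\langle Mx,x\rangle,\qquad \Pi=C_1\cap C_2. \tag{1}$$

Let $\mathcal N$ be the space of matrices of the form $(u_i+v_j)_{ij}$. It is orthogonal to every matrix with zero row and column sums. We call any $s\in2Mx+\mathcal N$ a *reduced gradient* at $x$, and write
$$\|s\|_x^2=\sum_{ij}x_{ij}s_{ij}^2 .$$

Let $\mathcal F$ be the set of $x\in\Pi$ that have a reduced gradient $s$ with $x\odot s=0$. These points are stationary on their own face. The critical set $\mathcal X\subseteq\mathcal F$ of (1) consists of those $x$ for which one can also take $s\le0$.

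Fix $L>0$ such that $\|Mx\|_\infty\le L$ whenever $x\ge0$ has total mass one. Here $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|$ is the Euclidean norm. Logarithms, exponentials and quotients of matrices are entrywise.

The constants $C,c>0$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on the penalty or the starting point, except in convergence rates as $k\to\infty$. The index after which an estimate holds may depend on both.

### 2.2 Bregman Alternating Projected Gradient (BAPG)

Given nondecreasing penalties $\rho_k>0$, put $\eta_k=1/\rho_k$. BAPG is the iteration
$$
\pi^{k+1}_{ij}=\mu_i\frac{w^k_{ij}e^{\eta_k(Mw^k)_{ij}}}{\sum_l w^k_{il}e^{\eta_k(Mw^k)_{il}}},\qquad
w^{k+1}_{ij}=\nu_j\frac{\pi^{k+1}_{ij}e^{\eta_k(M\pi^{k+1})_{ij}}}{\sum_l \pi^{k+1}_{lj}e^{\eta_k(M\pi^{k+1})_{lj}}}. \tag{2}
$$
We start from a positive $w^0\in C_2$. This loses nothing, because any positive matrix enters $C_2$ after one iteration. For convex objectives, the same updates form the Mirror Sinkhorn method of Ballu and Berthet (2023).

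**Idea of the analysis.** By Sinkhorn's theorem (Sinkhorn, 1967), every positive matrix $x$ has a unique positive *scaling* $\hat x\in\Pi$ with $\log(\hat x/x)\in\mathcal N$. From (2),
$$\log(w^{k+1}/w^k)\in\eta_kM(w^k+\pi^{k+1})+\mathcal N, \tag{3}$$
and the same inclusion holds for $\log(\hat w^{k+1}/\hat w^k)$. The feasible sequence $\hat w^k$, which is never computed, therefore runs BPG with a gradient error controlled by the infeasibility. We can use $f(\hat w^k)$ as a potential, and the asymmetry of KL never appears.

The main work is to bound the infeasibility by the step size. The usual contraction estimates do not give this, because they degenerate as entries tend to zero. Table 1 compares the resulting guarantees.

**Table 1.** Guarantees for BAPG with the KL divergence.

| Result | Penalty | Further assumption | Conclusion |
|---|---|---|---|
| Li et al. (2022) | fixed | symmetry along the iterates | limit points are fixed points |
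| Li et al. (2023) | fixed | bounded accumulated asymmetry | limit points are fixed points |
| Zhang and Uribe (2026) | increasing, safeguarded | signs of limiting residuals | some limit point is in $\mathcal X$ |
| Theorem 5 | $\sum\eta_k=\infty$, $\sum\eta_k^2<\infty$ | none | convergence to a point of $\mathcal X$ |
| Theorem 8 | fixed, large | generic marginals | convergence, within $O(1/\rho)$ of $\mathcal X$ |

## 3 Theoretical Results

We begin with an error bound in the weighted norm. It takes the place of the Luo–Tseng bound used by Li et al. (2022), and is an explicit form of the scaled inequality of Chen and So (2026). The proof adapts the argument that Tseng, Bomze and Schachinger (2011) used for quadratic programs.

**Proposition 1 (Scaled Error Bound).** *The set $\mathcal F$ is compact and $f(\mathcal F)$ is finite. For every $x\in\Pi$ and every reduced gradient $s$ at $x$, there is $\bar x\in\mathcal F$ with*
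$$\|x-\bar x\|\le C\|s\|_x^{2/3},\qquad |f(x)-f(\bar x)|\le C\|s\|_x^{4/3}.$$
*If $\max(x_e,|s_e|)\ge\gamma>0$ for every entry $e$, then also $|f(x)-f(\bar x)|\le C\|s\|_x^2/\gamma$.*

*Proof.* The pairs $(x,s)$ with $x\in\Pi$ and $s\in2Mx+\mathcal N$ form a polyhedron $W$. Any two of them satisfy
$$f(x)-f(\bar x)=-\tfrac12\langle s+\bar s,x-\bar x\rangle. \tag{4}$$
For a set $Z$ of entries, let $W_Z\subseteq W$ be defined by $x=0$ on $Z$ and $s=0$ off $Z$. By (4), $f$ is constant on $W_Z$. The set $\mathcal F$ is the union of the projections of these finitely many polyhedra, which proves the first assertion.

Given $(x,s)$, take $Z=\{e:x_e\le|s_e|\}$ and $\delta=\max_e\min(x_e,|s_e|)$. Then $\delta$ is the largest violation of the equations defining $W_Z$. Hoffman's bound (Hoffman, 1952) says that the distance to the solutions of a fixed consistent linear system is at most a constant times the largest violation. If $W_Z\ne\emptyset$, it gives $(\bar x,\bar s)\in W_Z$ within $C\delta$ of $(x,s)$. Then (4) yields
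$$\|x-\bar x\|\le C\delta,\qquad |f(x)-f(\bar x)|\le C\delta^2+\sum_{e\in Z}x_e|s_e|.$$
If $W_Z=\emptyset$, the largest violation has a positive minimum over $W$, because a bounded linear program attains its value. The same inequalities then hold for any $\bar x\in\mathcal F$.

Finally, $\delta^3\le\|s\|_x^2$, and $(x_e|s_e|)^{3/2}\le x_es_e^2$ for $e\in Z$. Under the extra hypothesis, $\delta^2$ and each $x_e|s_e|$ with $e\in Z$ are at most $\|s\|_x^2/\gamma$. ∎

### 3.1 Infeasibility Bound for the Iterates of BAPG

We need two stability properties of scaling that are uniform up to the boundary. They are in the spirit of the bounds on scaled projections of Stewart (1989). Part (b) is an explicit version, for $\Pi$, of Lemma 1 of Chen and So (2026).

**Lemma 2.**

*(a) For every positive $x$, $\|\hat x-x\|_\infty\le\|x\mathbf 1-\mu\|_1+\|x^T\mathbf 1-\nu\|_1$.*

*(b) If $x,x'\in\Pi$ are positive and $\log(x'/x)\in G+\mathcal N$, then $\|\log(x'/x)\|_\infty\le(n+m)\|G\|_\infty$.*

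*Proof.* For any matrix $d$, row set $I$ and column set $J$,
$$\sum_{I\times J^c}d_{ij}-\sum_{I^c\times J}d_{ij}=\sum_{i\in I}(d\mathbf 1)_i-\sum_{j\in J}(d^T\mathbf 1)_j. \tag{5}$$
In both parts we take $I=\{i:u_i>t\}$ and $J=\{j:v_j>t\}$ for a threshold $t$.

(a) Write $\log(\hat x/x)_{ij}=u_i-v_j$ and $d=\hat x-x$. The left side of (5) is the sum of $|d_{ij}|$ over the two rectangles. Every entry with $d_{ij}\ne0$ lies in one of them for a suitable $t$.

(b) Write $\log(x'/x)_{ij}=G_{ij}+u_i-v_j$ and $d=x'-x$. Sort the $n+m$ numbers $u_i,v_j$. If two consecutive ones differ by more than $\|G\|_\infty$, put $t$ between them. Then $d>0$ on $I\times J^c$ and $d<0$ on $I^c\times J$, and at least one of these rectangles is nonempty. This contradicts (5), whose right side is zero. Hence $|u_i-v_j|\le(n+m-1)\|G\|_\infty$. ∎

The next proposition is the key estimate. Put
$$\varepsilon_k=\eta_{\lfloor k/2\rfloor}+\frac1{k+1}.$$

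**Proposition 3 (Infeasibility Bound).** *There is $\bar\eta>0$, depending only on the instance, such that if $\lim\eta_k<\bar\eta$, then for all large $k$,*
$$\|w^k\mathbf 1-\mu\|_1+\|(\pi^{k+1})^T\mathbf 1-\nu\|_1\le C\varepsilon_k .$$
*Consequently $\|w^k-\hat w^k\|\le C\varepsilon_k$, and every entry of $\pi^{k+1}/w^k$ and of $w^{k+1}/\pi^{k+1}$ is $1+O(\varepsilon_k)$.*

*Proof.* **Step 1: Two Markov chains.** Define pairs of positive probability vectors by
$$(P_{2k},Q_{2k})=(w^k\mathbf 1,\ \mu),\qquad (P_{2k+1},Q_{2k+1})=(\nu,\ (\pi^{k+1})^T\mathbf 1).$$
Then $P_{t+1}=P_tK$ and $Q_{t+1}=Q_tK'$ for the following stochastic matrices:

- For $t=2k$, $K$ and $K'$ are the row normalizations of $w^k$ and $\pi^{k+1}$.
- For $t=2k+1$, they are the row normalizations of $(w^{k+1})^T$ and $(\pi^{k+1})^T$.

In both cases $K'_{ij}/K_{ij}$ varies along each row by a factor of at most $e^{2L\eta_k}$.

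Let $h_t\ge0$ be the least number such that
$$Q_t(I)-P_t(I)\le h_tP_t(I)(1-P_t(I))\quad\text{for all index sets }I. \tag{6}$$
Then $\|P_t-Q_t\|_1\le h_t/2$.

Let $p$ be the smallest entry of $\mu$ and $\nu$. Let $\Gamma$ be the finite set of numbers $\mu(I)-\nu(J)$, and let $\Delta$ be its least positive element. Put $\bar h=\min(p,2\Delta)$, $A=32L/p^2$ and $c_0=p^2/24$. We claim that
$$\max(h_t,A\eta_{\lfloor t/2\rfloor})\le h\le\bar h\quad\Longrightarrow\quad h_{t+1}\le\frac{h}{1+c_0h}. \tag{7}$$

**Step 2: A random set.** Write $P,Q$ for $P_t,Q_t$, and $P',Q'$ for $P_{t+1},Q_{t+1}$. Fix a set $J$ and put
$$\sigma=P'(J),\quad d=Q'(J)-P'(J),\quad \kappa_i=K(i,J),\quad \kappa'_i=K'(i,J),\quad v=\sum_i\kappa_i(1-\kappa_i).$$
We must show $d(1+c_0h)\le h\sigma(1-\sigma)$, and we may assume $d>0$.

We have $\kappa'_i=\kappa_ia/(\kappa_ia+(1-\kappa_i)b)$, where $a$ and $b$ are weighted averages of $K'_{ij}/K_{ij}$ over $J$ and $J^c$. Therefore
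$$|\kappa_i'-\kappa_i|\le(e^{2L\eta_k}-1)\,\kappa_i(1-\kappa_i)\le\frac{hp^2}{8}\,\kappa_i(1-\kappa_i). \tag{8}$$

Let the random set $I$ contain each $i$ independently with probability $\kappa_i$. Then $P(I)$ has mean $\sigma$ and variance $\sum_iP(i)^2\kappa_i(1-\kappa_i)$. Since $h\le p$, every $P(i)$ is at least $p/2$, so the variance is at least $p^2v/4$. Taking expectations in (6), with $h$ in place of $h_t$, gives
$$\sum_iQ(i)\kappa_i-\sigma\le h\sigma(1-\sigma)-hp^2v/4.$$
Combining this with (8), we get
$$d\le h\sigma(1-\sigma)-hp^2v/8. \tag{9}$$

**Step 3: A lower bound on $v$.** Let $I_0=\{i:\kappa_i>1/2\}$. Then $|P'(J)-P(I_0)|\le2v$, and (8) gives $|Q'(J)-Q(I_0)|\le3v$. So both $Q(I_0)-P'(J)$ and $Q'(J)-P(I_0)$ are within $3v$ of $d$. The first belongs to $\Gamma$ when $t$ is even, and the second when $t$ is odd.

By (9), $0<d\le h/4\le\Delta/2$, so the distance from $d$ to $\Gamma$ equals $d$. Hence $v\ge d/3$. Substituting into (9) proves (7).

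**Step 4: Starting the recursion.** We use the standard telescoping argument for Sinkhorn's algorithm (Altschuler, Weed and Rigollet, 2017). From (2),
$$\langle\mu\nu^T,\log(w^{k+1}/w^k)\rangle\ge \mathrm{KL}(\mu\,|\,w^k\mathbf 1)+\mathrm{KL}(\nu\,|\,(\pi^{k+1})^T\mathbf 1)-4L\eta_k.$$
The partial sums of the left side are bounded above, so $\liminf \mathrm{KL}(\mu\,|\,w^k\mathbf 1)\le4L\bar\eta$. For small $\bar\eta$, Pinsker's inequality gives a time $t_0$ with $\max(h_{t_0},A\eta_{\lfloor t_0/2\rfloor})\le\bar h$.

By (7), this inequality persists at later times. For $t>u\ge t_0$, induction with (7) gives
$$h_t\le\max\Big\{\frac1{c_0(t-u)},\ A\eta_{\lfloor u/2\rfloor}\Big\}.$$
Take $u=k$ and $t\in\{2k,2k+1\}$. The remaining assertions follow from Lemma 2(a) and (2). ∎

### 3.2 Convergence Analysis with an Increasing Penalty

We first show that the scaled sequence descends up to a small error.

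**Proposition 4 (Approximate Sufficient Decrease).** *Suppose $\lim\eta_k<\bar\eta$, with $\bar\eta$ decreased if necessary. There are reduced gradients $\hat s^k$ at $\hat w^k$ such that, with $\hat g_k=\|\hat s^k\|_{\hat w^k}$ and for all large $k$,*
$$f(\hat w^{k+1})\le f(\hat w^k)-\tfrac12\eta_k\hat g_k^2+C\eta_k\varepsilon_k^2,\qquad \|\hat w^{k+1}-\hat w^k\|\le C\eta_k(\hat g_k+\varepsilon_k).$$

*Proof.* Let $\sigma^k=\rho_k\log(\hat w^{k+1}/\hat w^k)$. By (3) and Lemma 2(b), $\|\sigma^k\|_\infty\le2L(n+m)$. The matrix
$$\hat s^k=\sigma^k+M(2\hat w^k-w^k-\pi^{k+1})$$
is a reduced gradient at $\hat w^k$, and Proposition 3 gives $\hat s^k-\sigma^k=O(\varepsilon_k)$. Since $\eta_k\le\varepsilon_k$,
$$d:=\hat w^{k+1}-\hat w^k=\hat w^k\odot(e^{\eta_k\sigma^k}-1)=\eta_k\hat w^k\odot(\hat s^k+O(\varepsilon_k)).$$
This gives the second inequality. Moreover,
$$f(\hat w^{k+1})-f(\hat w^k)=-\langle\hat s^k,d\rangle-\langle Md,d\rangle\le-\eta_k\hat g_k^2+C\eta_k\varepsilon_k\hat g_k+C\eta_k^2(\hat g_k+\varepsilon_k)^2.$$
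Young's inequality gives the first. ∎

**Theorem 5 (Global Convergence to a Critical Point).** *Let $\rho_k$ be nondecreasing, with $\sum\rho_k^{-1}=\infty$ and $\sum\rho_k^{-2}<\infty$. On every instance and from every positive starting point, $\pi^k$ and $w^k$ converge to the same point $x^\star\in\mathcal X$.*

*If $\rho_k=\rho_0(k+1)^\alpha$ with $1/2<\alpha<1$, the marginal errors are $O(k^{-\alpha})$, and*
$$\|w^k-x^\star\|=O\big(k^{-\min\{(1-\alpha)/2,\ 2\alpha-1\}}\big),\qquad |f(w^k)-f(x^\star)|=O\big(k^{-\min\{\alpha,\ 2-2\alpha\}}\big).$$

The proof is a Łojasiewicz argument with errors, of the kind developed for Euclidean methods by Tadić (2015) and by Li, Milzarek and Qiu (2023).

*Proof.* **Step 1: The potential.** The sequence $\varepsilon_k$ is nonincreasing and square summable. Hence $\sum\eta_k\varepsilon_k<\infty$ and $R_k:=\sum_{j\ge k}\eta_j\varepsilon_j^2\to0$.

By Proposition 4, $f(\hat w^k)+CR_k$ eventually decreases to a limit $f^\star$. Thus $\Psi_k=f(\hat w^k)+CR_k-f^\star$ satisfies, for large $k$,
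$$\Psi_k\ge0,\qquad \Psi_k-\Psi_{k+1}\ge\tfrac12\eta_k\hat g_k^2. \tag{10}$$
Since $\sum\eta_k=\infty$, we have $\liminf\hat g_k=0$. Proposition 1 then places $f^\star$ in the finite set $f(\mathcal F)$. For large $k$ it is the element of that set nearest to $f(\hat w^k)$, so
$$\Psi_k\le C(\hat g_k^{4/3}+R_k). \tag{11}$$

**Step 2: Finite length.** Put $\tau_k=\sum_{j<k}\eta_j$, $k_l=\min\{k:\tau_k\ge2^l\}$ and $B_l=\{k_l,\dots,k_{l+1}-1\}$. For large $l$, the sum of $\eta_k$ over $B_l$ lies between $2^{l-1}$ and $2^{l+1}$. Define
$$a_l=(2^l\Psi_{k_l})^{1/2},\qquad b_l=\sum_{k\in B_l}\eta_k\varepsilon_k .$$
Proposition 4, (10) and the Cauchy–Schwarz inequality give
$$\sum_{k\in B_l}\|\hat w^{k+1}-\hat w^k\|\le C(a_l+b_l). \tag{12}$$

By (10), some $k\in B_l$ has $\hat g_k^2\le C2^{-l}\Psi_{k_l}$. Apply (11) at this index, and use the monotonicity of $\Psi$ and Young's inequality:
$$\Psi_{k_{l+1}}\le C(2^{-l}\Psi_{k_l})^{2/3}+CR_{k_l}\le\tfrac18\Psi_{k_l}+C4^{-l}+CR_{k_l}.$$
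Monotonicity of $\varepsilon_k$ gives $\varepsilon_{k_i}\le2^{2-i}b_{i-1}$. Hence $R_{k_l}\le C\sum_{i\ge l}2^{-i}b_{i-1}^2$, and
$$a_{l+1}\le\tfrac12a_l+C2^{-l/2}+C\sum_{i\ge l}2^{(l-i)/2}b_{i-1}. \tag{13}$$
As $\sum b_l<\infty$, it follows that $\sum a_l<\infty$. By (12), $\hat w^k$ converges to some $x^\star\in\Pi$. By Proposition 3, $w^k$ and $\pi^k$ have the same limit.

**Step 3: The limit is critical.** For exact BPG, the corresponding fact is Proposition 2 of Chen and So (2026). With $\sigma^j$ as in the proof of Proposition 4, the averages
$$\tau_k^{-1}\sum_{j<k}\eta_j\sigma^j=\tau_k^{-1}\log(\hat w^k/\hat w^0)$$
are bounded. Let $s^\star$ be a limit point.

The distance from $\sigma^j$ to $2Mx^\star+\mathcal N$ tends to zero, so $s^\star$ is a reduced gradient at $x^\star$. Since $\hat w^k\le1$ and $\tau_k\to\infty$, the right side shows that $s^\star\le0$, and that $s^\star_{ij}=0$ whenever $x^\star_{ij}>0$. Thus $x^\star\in\mathcal X$.

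**Step 4: Rates.** For the power schedule, $\tau_k\asymp k^{1-\alpha}$ and $\varepsilon_k\asymp k^{-\alpha}$. Put $\beta=\min\{1/2,(2\alpha-1)/(1-\alpha)\}$. Then $b_l=O(2^{-\beta l})$, and (13) gives $a_l=O(2^{-\beta l})$. Therefore
$$\|\hat w^k-x^\star\|=O(\tau_k^{-\beta}),\qquad \Psi_k=O(\tau_k^{-1-2\beta}).$$
The stated rates follow because $\|w^k-\hat w^k\|=O(k^{-\alpha})$, $R_k=O(k^{1-3\alpha})$ and $3\alpha-1>\alpha$. ∎

**Remark 6.** The theorem applies to the realized sequence of penalties, so they may be chosen adaptively, and finitely many initial iterations may be discarded. After their burn-in, the steps accepted by the method of Zhang and Uribe (2026) are nonincreasing, bounded below by a multiple of $1/k$, and $O(k^{-2/3})$. Their whole sequence therefore converges to a critical point without their sign assumption.

### 3.3 Convergence Analysis with a Fixed Penalty

Now let $\rho_k=\rho$ and $\eta=1/\rho$. The errors in Proposition 4 are no longer summable, and Section 4 shows that they can prevent convergence. We exclude this with a condition on the data alone.

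Let $\mathcal Ax=(x\mathbf 1,x^T\mathbf 1)$, and let $\mathcal B=\{(r,c):\sum r_i=\sum c_j\}$ be the range of $\mathcal A$. For sets $S,T$ of entries, define the subspace
$$V_{S,T}=\{x: x=0\text{ off }S,\text{ and }Mx\text{ agrees on }T\text{ with an element of }\mathcal N\}.$$

**Definition 7.** The marginals are *regular* if $\mathcal AV_{S,T}=\mathcal B$ whenever $(\mu,\nu)\in\mathcal AV_{S,T}$.

There are finitely many pairs $(S,T)$. So for every $D_X$ and $D_Y$, the irregular marginals lie in finitely many proper subspaces of $\mathcal B$. In particular, they form a null set among pairs of probability vectors.

**Theorem 8 (Global Convergence with a Fixed Penalty).** *Suppose the marginals are regular. There are $\bar\rho$ and $C$, depending only on the instance, such that the following holds for every $\rho\ge\bar\rho$ and every positive starting point.*

*(a) The sequence $(\pi^k,w^k)$ converges to a fixed point $(\pi^\infty,w^\infty)$ of (2), at rate $O(k^{-1/2})$.*

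*(b) There is $x^\star\in\mathcal X$, with the same support as $\pi^\infty$ and $w^\infty$, such that*
$$|\pi^\infty_{ij}-x^\star_{ij}|+|w^\infty_{ij}-x^\star_{ij}|\le\frac C\rho\,x^\star_{ij}\quad\text{for all }i,j.$$

*(c) The convergence is R-linear if $x^\star$ is strictly complementary, that is, if it has a reduced gradient that is zero on its support and negative elsewhere.*

We prove this through two lemmas, assuming regularity throughout. If $S$ is the support of a point of $\Pi$, then $\mathcal AV_{S,\emptyset}=\mathcal B$. Taking orthogonal complements gives
$$\text{an element of }\mathcal N\text{ that vanishes on }S\text{ is zero.} \tag{14}$$

Take $\eta$ small, and $k$ large enough that Propositions 3 and 4 hold with $\varepsilon_k\le2\eta$. Put
$$d^k=w^{k+1}-w^k,\qquad \tilde d^k=\pi^{k+2}-\pi^{k+1},\qquad z^k=\tfrac12(w^k+\pi^{k+1}),$$
$$s^k=\rho\log(w^{k+1}/w^k),\qquad g_k=\|s^k\|_{w^k},\qquad e_k=\rho\,\|\mathrm{diag}(\mu)^{-1/2}d^k\mathbf 1\|.$$
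By (3), $s^k\in2Mz^k+\mathcal N$. By Proposition 3, $s^k=O(1)$. Hence
$$d^k_{ij}=\eta w^k_{ij}s^k_{ij}(1+O(\eta)),\qquad \|d^k\|\le C\eta g_k,\qquad e_k\le Cg_k=O(1). \tag{15}$$

The first lemma shows that changes in the marginals are damped.

**Lemma 9.** *There is $\lambda\in(0,1)$, depending only on the instance, such that*
$$\tilde d^k_{ij}=(1+O(\eta))\,d^k_{ij}+\eta w^k_{ij}\,O(e_k+\eta g_k),\qquad e_{k+1}^2\le\lambda e_k^2+C\eta^2g_k^2 .$$

*Proof.* The row update multiplies $w_{ij}$ by
$$q_{ij}(w)=\frac{\mu_i}{(w\mathbf 1)_i}\,(1+\eta\,\omega_{ij}(w,\eta)).$$
The function $\omega_{ij}$ is bounded and Lipschitz in $w$, uniformly for $\eta\le1$ and for $w\in C_2$ with $w\mathbf 1\ge\mu/2$.

Both $w^k\mathbf 1$ and $w^{k+1}\mathbf 1$ equal $\mu+O(\eta)$. Put $u=d^k\mathbf 1$. Then
$$
\tilde d^k_{ij}=q_{ij}(w^{k+1})d^k_{ij}+w^k_{ij}\big(q_{ij}(w^{k+1})-q_{ij}(w^k)\big)
=(1+O(\eta))d^k_{ij}+w^k_{ij}\Big(-\frac{u_i}{\mu_i}+O(\eta\|d^k\|)\Big).
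$$
This proves the first assertion.

Sum over $i$, using $(d^k)^T\mathbf 1=0$ and $w^k=x+O(\eta)$ for $x=\hat w^k$:
$$(\tilde d^k)^T\mathbf 1=-x^T\mathrm{diag}(\mu)^{-1}u+O(\eta\|d^k\|).$$
The same computation for the column update, using $\tilde d^k\mathbf 1=0$ and $\|\tilde d^k\|\le C\|d^k\|$, gives
$$d^{k+1}\mathbf 1=x\,\mathrm{diag}(\nu)^{-1}x^T\mathrm{diag}(\mu)^{-1}u+O(\eta\|d^k\|).$$

Let $N_x=\mathrm{diag}(\mu)^{-1/2}x\,\mathrm{diag}(\nu)^{-1/2}$. For $x\in\Pi$ and unit vectors $a,b$,
$$2-2a^TN_xb=\sum_{ij}x_{ij}\big(a_i/\sqrt{\mu_i}-b_j/\sqrt{\nu_j}\big)^2.$$
Thus $N_x$ has operator norm at most one. By (14), the right side is positive if $a\perp\sqrt\mu$. Compactness gives $\lambda<1$ with $\|N_x^Ta\|\le\lambda\|a\|$ for all $x\in\Pi$ and all $a\perp\sqrt\mu$.

The entries of $u$ sum to zero, so this applies to $a=\mathrm{diag}(\mu)^{-1/2}u$. We obtain $e_{k+1}\le\lambda e_k+C\eta g_k$. Now square, using $(\lambda A+B)^2\le\lambda A^2+B^2/(1-\lambda)$. ∎

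Next we build a local potential that decreases with no error term. Regularity lets us repair the marginals while leaving the reduced gradient unchanged on the entries where it is small.

Fix $\bar x\in\mathcal F$ and a reduced gradient $\bar s$ with $\bar x\odot\bar s=0$. Let $S$ be the support of $\bar x$, and let $T=\{e:\bar s_e=0\}\supseteq S$. Since $\bar x\in V_{S,T}$, regularity gives a linear map $\mathcal R:\mathcal B\to V_{S,T}$ with $\mathcal A\mathcal R=\mathrm{id}$. Define
$$v^k=\mathcal R(\mathcal Az^k-(\mu,\nu))=O(\eta),\qquad y^k=z^k-v^k .$$
Then $\mathcal Ay^k=(\mu,\nu)$.

By (14), exactly one element $\ell(v^k)\in\mathcal N$ agrees with $Mv^k$ on $T$, and it depends linearly on $v^k$. Thus
$$\tilde s^k=s^k-2(Mv^k-\ell(v^k))$$
is a reduced gradient at $y^k$. It equals $s^k$ on $T$ and $s^k+O(\eta)$ elsewhere. Finally, put $\varphi(t)=\mathrm{sign}(t)|t|^{1/4}$.

**Lemma 10 (Local Potential).** *There are $r,K,C>0$, depending on $\bar x$ but not on $\eta$, with the following property. Let*
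$$\Psi_k=f(y^k)-f(\bar x)+K\eta e_k^2.$$
*If $\eta$ is small and $\|w^k-\bar x\|\le r$, then $y^k\in\Pi$, $y^k_{ij}=w^k_{ij}(1+O(\eta))$, and*
$$\Psi_k-\Psi_{k+1}\ge\tfrac14\eta g_k^2,\qquad |\Psi_k|\le Cg_k^{4/3},\qquad \|d^k\|\le C\big(\varphi(\Psi_k)-\varphi(\Psi_{k+1})\big). \tag{16}$$
*If $g_k$ is also below a constant $\bar g>0$, then $\tilde s^k_{ij}=s^k_{ij}(1+O(\eta))$ for all $i,j$.*

*Proof.* Take $r\le\frac12\min_S\bar x$, so that $w^k$ is bounded below on $S$. Since $v^k$ is supported on $S$, we get $y^k_{ij}=w^k_{ij}(1+O(\eta))$. In particular $y^k\in\Pi$.

The matrix $s^k-\bar s-2M(z^k-\bar x)$ lies in $\mathcal N$, and on $S$ it is $O(g_k+r+\eta)$. By (14),
$$\|s^k-\bar s\|\le C(g_k+r+\eta),$$
with $C$ independent of $r$. Choose $r$, $\eta$ and $\bar g$ small. When $g_k\le\bar g$, the entries of $s^k$ off $T$ are then bounded away from zero, which proves the last assertion. Whether or not $g_k\le\bar g$, it follows that
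$$\|\tilde s^k-s^k\|_{w^k}\le C\eta g_k. \tag{17}$$

We have $y^{k+1}-y^k=\frac12(\mathrm{id}-\mathcal R\mathcal A)(d^k+\tilde d^k)$. Lemma 9 gives $\mathcal A(d^k+\tilde d^k)=\eta\,O(e_k+\eta g_k)$, and the values of $\mathcal R$ are supported on $S$. Together with (15), this gives
$$y^{k+1}-y^k=\eta w^k\odot(s^k+\zeta),\qquad \|\zeta\|_{w^k}\le C(e_k+\eta g_k).$$
This difference has zero marginals. Using (17) and Young's inequality, we find a constant $C'$ such that
$$f(y^{k+1})-f(y^k)=-\langle\tilde s^k,y^{k+1}-y^k\rangle+O(\eta^2g_k^2)\le-\tfrac12\eta g_k^2+C'\eta e_k^2.$$
Take $K=C'/(1-\lambda)$. For small $\eta$, Lemma 9 gives the first inequality of (16).

For small $r$ and $\eta$, the element of $f(\mathcal F)$ nearest to $f(y^k)$ is $f(\bar x)$. Also $\|\tilde s^k\|_{y^k}\le2g_k$. Proposition 1 and (15) give the second inequality.

Every $t$ in the interval $[\Psi_k-\frac14\eta g_k^2,\Psi_k]$ satisfies $|t|\le Cg_k^{4/3}$. If $g_k>0$, then $\varphi'\ge c/g_k$ almost everywhere on this interval. Hence $\varphi(\Psi_k)-\varphi(\Psi_{k+1})\ge c\eta g_k$, which also holds when $g_k=0$. With (15), this gives the third inequality. ∎

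*Proof of Theorem 8.* **Step 1: The iterates are eventually trapped.** Cover the compact set $\mathcal F$ by finitely many open balls $B(\bar x,r/2)$, with the radii of Lemma 10. The cover does not depend on $\eta$. Take $\eta$ small enough for all its centers.

Suppose $w^k$ lies in none of these balls. For small $\eta$, the distance from $\hat w^k$ to $\mathcal F$ is then bounded below. Proposition 1 gives $\hat g_k\ge c$, and Proposition 4 gives $f(\hat w^{k+1})\le f(\hat w^k)-c\eta$.

Suppose instead that $w^k\in B(\bar x,r/2)$, and that the sequence next leaves $B(\bar x,r)$ at time $k'$. Summing (16) gives
$$r/2\le C\big(\varphi(\Psi_k)-\varphi(\Psi_{k'})\big)\le2C(\Psi_k-\Psi_{k'})^{1/4}.$$
At both times $\Psi_j=f(\hat w^j)-f(\bar x)+O(\eta)$. For small $\eta$ we obtain $f(\hat w^{k'})\le f(\hat w^k)-c$.

Since $f$ is bounded on $\Pi$, these two alternatives cannot follow one another forever. The sequence therefore eventually stays in one ball $B(\bar x,r)$.

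**Step 2: Convergence.** From then on (16) holds. So $\sum g_k^2<\infty$, and $\Psi_k$ decreases to zero. Also $\Psi_k-\Psi_{k+1}\ge c\eta\Psi_k^{3/2}$, which gives $\Psi_k=O(k^{-2})$. Therefore
$$\sum_{j\ge k}\|d^j\|\le C\Psi_k^{1/4}=O(k^{-1/2}).$$
The updates (2) are Lipschitz near $\Pi$, so (a) follows.

**Step 3: The limit.** The matrices $s^k$, $\tilde s^k$ and $y^k$ are continuous functions of $w^k$, including at the boundary, where $s^k$ is defined through the multipliers in (2). Call their limits $s^\infty$, $\tilde s^\infty$ and $x^\star$.

From $w^{k+1}=w^k\odot e^{\eta s^k}$ and $0<w^k\le1$, we get $s^\infty\le0$ and $w^\infty\odot s^\infty=0$. Since $g_k\to0$, Lemma 10 gives the entrywise relations
$$x^\star=w^\infty(1+O(\eta)),\qquad \tilde s^\infty=s^\infty(1+O(\eta)).$$
Thus $\tilde s^\infty\le0$ and $x^\star\odot\tilde s^\infty=0$, so $x^\star\in\mathcal X$. Proposition 3 gives $\pi^\infty=w^\infty(1+O(\eta))$ entrywise. This proves (b).

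**Step 4: The linear rate.** By (14), $\tilde s^\infty$ is the only reduced gradient at $x^\star$ that vanishes on its support. Under strict complementarity, $\max(y^k_e,|\tilde s^k_e|)$ is therefore eventually bounded below for every $e$. The last part of Proposition 1 then bounds $\Psi_k$ by a multiple of $g_k^2$. By (16), $\Psi_k$ decays geometrically, and so does $\sum_{j\ge k}\|d^j\|$. ∎

## 4 A Counterexample

We now show that the extra conditions in Theorems 5 and 8 cannot be dropped. Take $\mu=\frac14(1,1,1,1)$, $\nu=\frac18(3,1,3,1)$ and
$$D_X=\begin{pmatrix}2&2&2&0\\2&2&0&2\\2&0&2&2\\0&2&2&2\end{pmatrix},\qquad
D_Y=\begin{pmatrix}102&100&4&2\\100&98&2&0\\4&2&96&100\\2&0&100&104\end{pmatrix}. \tag{18}$$
The block-diagonal couplings form an attracting square on which $f$ is constant. The infeasibility drives the iterates around this square at speed of order $\eta_k^2$.

**Theorem 11 (Failure of Convergence).** *There is $\bar\rho$ with the following property. Let $\rho_k$ be nondecreasing, with $\rho_0\ge\bar\rho$, $\rho_k=o(k)$ and $\sum\rho_k^{-2}=\infty$. On instance (18), $w^k$ fails to converge for a nonempty relatively open set of positive starting points in $C_2$. If $\rho_k$ is constant, these sequences also have a limit point that is not a fixed point of BAPG.*

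*Proof.* Index the rows by $(b,i)$ and the columns by $(b,j)$, with $b\in\{1,2\}$ and $i,j\in\{+1,-1\}$, listing $+1$ first. Put $\bar b=3-b$.

The diagonal blocks of $D_X$ have entries $2$, and its other blocks have entries $1+ii'$. The diagonal blocks of $D_Y$ have entries $100+\beta_b(j+j')$, with $\beta_1=1$ and $\beta_2=-2$. Its other blocks have entries $2+j+j'$.

**Step 1: One iteration on the block diagonal.** A block-diagonal matrix with mass $1/2$ in each block can be written
$$x_{(b,i),(b,j)}=\tfrac18\big(1+r_bi+(\tfrac12+c_b)j+y_bij\big).$$
The row constraints say $r=0$ and the column constraints say $c=0$. Direct multiplication gives
$$2(Mx)_{(b,i),(b,j)}=\gamma_b+\omega_bj+(y_{\bar b}+2r_{\bar b})\,i+r_{\bar b}\,ij, \tag{19}$$
where $\omega_1=3$, $\omega_2=-3$, and $\gamma_b$ does not depend on $i,j$. For $x\ge0$, the entries of $Mx$ are at least $96$ on the diagonal blocks, and at most $56+52\|r\|_\infty$ elsewhere.

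Start with $c=0$, and let $\delta=\eta+\|r\|$ be small. Up to $O(\delta^2)$, the row update multiplies block $b$ by
$$1+\tfrac\eta2\omega_b(j-\tfrac12)-(r_b+\tfrac\eta2\omega_by_b)\,i.$$
The coefficient of $i$ is forced by the new value $r_b=0$. The resulting column defect is
$$c_b=-y_br_b+\tfrac\eta2\omega_b(\tfrac34-y_b^2)+O(\delta^2). \tag{20}$$
Up to $O(\delta^2)$, the column update then multiplies the block by
$$1+\tfrac\eta2y_{\bar b}\,i-\tfrac43(c_b+\tfrac\eta2y_{\bar b}y_b)(j-\tfrac12).$$
Put $\lambda_b=\frac43y_b^2$ and $F(y)=(y_1+3y_2,\ y_2-3y_1)$. The new row defect $r^+$ satisfies
$$2r_b^+=2\lambda_br_b+(1-\lambda_b)\,\eta F_{\bar b}(y)+O(\delta^2). \tag{21}$$

Define the log cross-ratios
$$\theta_b=\sum_{i,j}ij\log x_{(b,i),(b,j)}.$$
They are unchanged by row and column scaling. By (3) and (19), one iteration adds exactly $2\eta r_{\bar b}$ to $\theta_b$.

When $r=c=0$, we have $y_b=Y(\theta_b)$, where $Y:\mathbb R\to(-\frac12,\frac12)$ is the inverse of
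$$y\mapsto\log\frac{(3/2+y)(1/2+y)}{(3/2-y)(1/2-y)}.$$
The function $Y$ is odd, increasing and Lipschitz. When only $c=0$, Lemma 2(a) applied to the block gives $y_b=Y(\theta_b)+O(|r_b|)$. In particular $\lambda_b\le\frac13+O(|r_b|)$.

**Step 2: Positive iterates.** Let $\chi_k$ be the mass of $w^k$ outside the diagonal blocks. Delete that mass and renormalize the columns. This changes $w^k$ by $O(\chi_k)$ and preserves its log cross-ratios $\theta^k$. Let $r^k$ be the row defect of the resulting matrix, and put
$$Y^k=(Y(\theta_1^k),Y(\theta_2^k)),\qquad E_k=\max_b|2r^k_{\bar b}-\eta_kF_b(Y^k)|.$$
Since $|F_b(Y^k)|\le2$, we have $|r_b^k|\le\eta_k+E_k$.

The updates are uniformly Lipschitz near $\Pi$, so (19)–(21) hold with an additional error $O(\chi_k)$. As long as $\eta_k$, $E_k$ and $\chi_k$ are below a small absolute constant, we obtain
$$\theta^{k+1}=\theta^k+\eta_k^2F(Y^k)+\xi^k,\qquad \|\xi^k\|\le C\eta_k(E_k+\chi_k), \tag{22}$$
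$$E_{k+1}\le\tfrac12E_k+C(\eta_k^2+\eta_k-\eta_{k+1}+\chi_k). \tag{23}$$

In the same regime, at either half-step, the off-block entries of $Mx$ are at most $60$. The $x$-weighted average of $Mx$ over any row or column is at least $90$. By Jensen's inequality, each half-step multiplies an off-block entry by at most $e^{-30\eta_k}$ times the ratio of the target marginal to the current one. This ratio is at most $\exp(2\eta_k+C(E_k+\chi_k))$ for rows. By (20), it is at most $\exp(6\eta_k+C(E_k+\chi_k))$ for columns. In particular,
$$\chi_{k+1}\le\chi_k\exp\big(-2\eta_k+C(E_k+\chi_k)\big). \tag{24}$$

**Step 3: The starting points.** Put
$$\tau_k=\sum_{j<k}\eta_j,\qquad T_k=\sum_{j<k}\eta_j^2,\qquad H(\theta)=\sum_b\int_0^{\theta_b}Y(t)\,dt.$$
Since $\rho_k=o(k)$, the series $\sum e^{-\tau_k}$ converges. Choose a positive $w^0\in C_2$ with
$$\|r^0\|_\infty<\eta_0,\qquad H(\theta^0)>2,\qquad 2\chi_0\sum_ke^{-\tau_k}<\eta_0.$$
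These conditions define a nonempty open set.

We show by induction that $\chi_k\le2\chi_0e^{-\tau_k}$. If this holds before time $k$, then $\sum_{j<k}\chi_j\le\eta_0$. Applying (23) successively gives $E_j\le C\eta_0$ for $j\le k$, so the regime of Step 2 persists when $\eta_0$ is small. Summing (23) gives
$$\sum_{j<k}E_j\le C(T_k+\eta_0)\le C\eta_0(\tau_k+1).$$
For small $\eta_0$, (24) completes the induction. By (22), we also have
$$\sum_{j<k}\|\xi^j\|\le C\eta_0(T_k+1). \tag{25}$$

**Step 4: Rotation.** The function $H$ is convex, $\nabla H(\theta^k)=Y^k$, and $\langle y,F(y)\rangle=\|y\|^2$. Hence
$$H(\theta^{k+1})\ge H(\theta^k)+\eta_k^2\|Y^k\|^2-\|\xi^k\|.$$
On $\{H\ge1\}$, the quantity $\|\nabla H\|^2$ is at least an absolute constant $c_1>0$. For small $\eta_0$, (25) and induction give $H(\theta^k)\ge1+c_1T_k/2$. Therefore $\|\theta^k\|\to\infty$ and $\|Y^k\|_\infty\to1/2$.

For small $\eta_0$, (22) and (25) also give
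$$\pm F_b(Y^k)\ge\tfrac13\text{ for all large }k\quad\Longrightarrow\quad\theta_b^k\to\pm\infty. \tag{26}$$

The sequence $\theta^k$ cannot eventually stay in an open quadrant. Since $F$ commutes with quarter turns and $Y$ is odd, it suffices to consider the positive quadrant. There $F_1(Y^k)\ge1/3$ eventually, so $\theta_1^k\to\infty$. Then $\limsup F_2(Y^k)\le-1$, so $\theta_2^k\to-\infty$, a contradiction.

Thus, for some $b$, we have $\theta_b^k\theta_b^{k+1}\le0$ along a subsequence. Along it $|\theta_b^k|\le1$, so the entries of block $b$ of $w^k$ are at least $\frac18(\frac12-Y(1))-C\eta_0>0$.

If $w^k$ converged, block $b$ of its limit would be positive, and $\theta_b^k$ would have a finite limit. Then $\theta^k_{\bar b}$, whose increments are bounded, would tend to $+\infty$ or to $-\infty$. Now (26) would force $|\theta_b^k|\to\infty$, a contradiction. So $w^k$ does not converge.

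Finally, let $\eta_k=\eta$. Then (23) gives $\limsup E_k\le C\eta^2$, so $\xi^k=O(\eta^3)$ eventually. Along the subsequence above, $|\theta_{\bar b}^k|\to\infty$, so $\liminf|F_b(Y^k)|\ge1$. Hence $|\theta_b^{k+1}-\theta_b^k|\ge\eta^2/2$ for large $k$ in the subsequence. At any limit point of this subsequence, block $b$ is positive, and by continuity one iteration changes $\theta_b$. Such a point is not fixed. ∎

**Corollary 12 (Sharp Range of Power Schedules).** *Fix $\rho_0>0$ and $\alpha\ge0$. BAPG with $\rho_k=\rho_0(k+1)^\alpha$ converges to a critical point on every instance, from every positive starting point, if and only if $1/2<\alpha\le1$.*

*Proof.* Sufficiency is Theorem 5. For $\alpha\le1/2$, divide $D_X$ in (18) by a large constant. This has the same effect as multiplying every $\rho_k$ by that constant, so Theorem 11 applies.

For $\alpha>1$ we have $\sum\eta_k<\infty$. By Lemma 2(b), the entries of $\hat w^k$ stay bounded away from zero. By Lemma 2(a), any feasible limit of $w^k$ is therefore positive. Take $D_X=D_Y=\left(\begin{smallmatrix}2&1\\1&0\end{smallmatrix}\right)$. Then $f(x)=-2x_{11}+\text{const}$ on $\Pi$, and no positive coupling is critical. ∎

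**Remark 13.** Replace each source point in (18) by two identical copies, and the target points by $3,1,3,1$ copies. If the initial mass is split equally among the copies, the iteration is unchanged. So convergence can also fail for $n=m=8$ with uniform marginals.

## 5 Closing Remark

With a suitably increasing penalty, the closed-form KL updates of BAPG converge to an exact GW critical point on every instance. With a large fixed penalty they converge for almost all marginals and recover the support of a critical point, but they can circle forever for exceptional marginals.

Several questions remain. Our rates are asymptotic, and the threshold $\bar\rho$ in Theorem 8 comes from a compactness argument and is not explicit. Uniform marginals with $n=m$ are not regular, so they are covered by Theorem 5 only. The matrices in (18) are symmetric and nonnegative, but they are not metrics. We do not know whether a large fixed penalty always gives convergence when $D_X$ and $D_Y$ are metrics.
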